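# Tight Bounds for Verifying Robust Vehicle Routes under Travel-time Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the computation of the worst-case service start times along a given route with $N$ arcs and time windows. Campos, Coelho and Munari reduce this task to at most $N(N+1)/2$ linear optimization problems over the uncertainty set. We show that $O(N/\varepsilon)$ problems suffice for every compact set, provided that the deviations, measured from lower bounds on the travel times, may be underestimated by a fraction $\varepsilon$. For $\varepsilon\le 1/8$, any algorithm that accesses the set only through linear optimization needs $\Omega(\min\{N^2,N/\varepsilon\})$ calls in the worst case. When the worst-case total deviation is a submodular function of the arc set, $O(N)$ problems give the exact times. In the unit-cost model, this leads to exact $O(N)$-time algorithms for disjoint knapsacks and axis-parallel ellipsoids. For the cardinality-constrained set with budget $\Gamma$, it reduces the $O(N\Gamma)$ time of dynamic programming to $O(N\log(\Gamma+2))$, which is optimal among algebraic computation trees for integer $2\le\Gamma\le N/2$.

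**Keywords:** vehicle routing, time windows, robust optimization, oracle complexity, submodularity.

## 1 Introduction

In the robust vehicle routing problem with time windows (RVRPTW), a route is acceptable only if it meets every time window under all travel times in an uncertainty set. Cutting-plane methods test this condition on each integer candidate solution, and heuristics test it on the routes they build. The test is harder than its counterpart for uncertain demands because waiting absorbs delay. Hence, the worst realization for a customer depends on where along the route the delay starts to accumulate.

For the cardinality-constrained set of Bertsimas and Sim [1], Agra et al. [2] gave a dynamic program that evaluates a route with $N$ arcs in $O(N\Gamma)$ time, where $\Gamma$ is the budget. They also showed that only the extreme points of the set matter. Munari et al. [3] based a compact model and a branch-price-and-cut method on such a recursion. Pessoa et al. [4] proved that finding a cheapest robust path with time windows is strongly NP-hard when $\Gamma$ is part of the input. Bartolini et al. [5] studied the single-knapsack set and showed that a worst case can be concentrated on one subpath. Further sets were analyzed under demand uncertainty by Gounaris et al. [6] and Subramanyam et al. [7].

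The closest work is that of Campos et al. [8]. Their Theorem 3.1 covers every compact convex set and obtains all worst-case start times from one linear optimization problem per subpath, hence from up to $N(N+1)/2$ problems. For five standard sets, they derive running times that are at least cubic in the length of the route. Sharing computations between subpaths removes a factor of about $N$ from these times, but the number of subpaths remains quadratic.

This paper determines how many of these problems are needed. Its contributions are the following:

- An algorithm for every compact set that solves $O(N/\varepsilon)$ problems and returns all worst-case start times, up to a fraction $\varepsilon$ of the deviations measured from lower bounds on the travel times. It also gives an exact feasibility test that solves $O(N/\gamma)$ problems on a route whose relative distance from the feasibility threshold is at least $\gamma$;
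- A matching lower bound for algorithms that access the set only through linear optimization. In particular, an exact deterministic test needs all $N(N+1)/2$ calls in the worst case, even for the separable sets of [8];
- An exact algorithm that solves $O(N)$ problems whenever the worst-case total deviation is submodular, as it is for disjoint or nested budgets on sums of convex costs;
- Exact running times of $O(N)$ for disjoint knapsacks and axis-parallel ellipsoids, and of $O(N\log(\Gamma+2))$ for the cardinality-constrained set. The last bound is optimal among algebraic computation trees for integer $2\le\Gamma\le N/2$.

We are not aware of earlier subquadratic bounds for general sets, or of an earlier improvement on $O(N\Gamma)$. As in [8], separation means the evaluation of given routes. Our results are theoretical, and we report no experiments.

Section 2 fixes the notation and the uncertainty sets. Section 3 states the results and describes the algorithms, and Section 4 concludes. The proofs are in Appendices A–D.

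## 2 Problem definition and uncertainty sets

### 2.1 Worst-case start times

Fix a route $(r_0,\dots,r_N)$ with distinct arcs, and refer to $r_p$ as node $p$ and to $(r_{i-1},r_i)$ as arc $i$. Node $p$ has a service time $s_p$ and a time window $[w^a_p,w^b_p]$. The travel time of arc $i$ is $\bar t_i+\eta_i$, where the deviation vector $\eta$ belongs to a nonempty compact set $U\subset\mathbb R^N$. Service starts at the times

$$\tau_0(\eta)=w_0^a,\qquad \tau_p(\eta)=\max\{w^a_p,\ \tau_{p-1}(\eta)+s_{p-1}+\bar t_p+\eta_p\}.\tag{1}$$

Let $\tau_p(U)=\max_{\eta\in U}\tau_p(\eta)$. The route is *feasible for $U$* if $\tau_p(U)\le w^b_p$ for all $p$.

A *subpath* is an arc set $(k,p]=\{k+1,\dots,p\}$ with $k<p$. We write $\eta(S)=\sum_{i\in S}\eta_i$ and define

$$\varphi(S)=\max_{\eta\in U}\eta(S),\qquad h(k,p)=\varphi((k,p]),\qquad h(p,p)=0.$$

Computing one value $h(k,p)$ with $k<p$ is a *subpath problem*. Let $T_p=\sum_{i=1}^p(s_{i-1}+\bar t_i)$, $x_p=w^a_p-T_p$ and $y_p=w^b_p-T_p$. Unrolling (1) gives $\tau_p(\eta)=T_p+\max_{k\le p}\{x_k+\eta((k,p])\}$. Exchanging the maxima over $\eta$ and $k$, we obtain

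$$\tau_p(U)=T_p+\max_{0\le k\le p}\{x_k+h(k,p)\}.\tag{2}$$

This is the characterization of Campos et al. [8], in the form of their equation (33). The smallest maximizing index $\kappa_p$ in (2) is the *critical predecessor* of $p$.

We call $U$ *monotone* if $h(k,p)\le h(k',p')$ whenever $k'\le k\le p\le p'$. Every subset of $\mathbb R^N_+$ is monotone. So is every set that is closed under setting coordinates to zero. This includes the *separable* sets of [8], whose constraints are nondecreasing in each $|\eta_i|$.

Any compact set can be written in monotone form. Take a vector $\ell$ with $\ell\le\eta$ for all $\eta\in U$, and replace $\bar t$ by $\bar t+\ell$ and $U$ by $U-\ell$. This changes neither the possible travel times nor the start times. The maximum absolute deviations $\hat t_i$ are part of the input in [8], so one can take $\ell=-\hat t$. Otherwise, $N$ linear optimization problems provide $\ell$.

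For a monotone set, (2) shows that $\tau_p(\lambda U)$ is nondecreasing in $\lambda\ge0$. If a shift was applied, $\lambda U$ scales the deviations measured from the lower bounds $\bar t+\ell$.

### 2.2 Uncertainty sets

Restricted to the arcs of the route, the five sets studied in [8] are as follows.

- **Cardinality-constrained:** $\eta_i=\hat t_i\xi_i$, with $\xi\in[0,1]^N$ and $\sum_i\xi_i\le\Gamma$.
- **Knapsack:** $0\le\eta\le\hat t$ and $\eta(S_l)\le\Delta_l$ for all $l$, where the sets $S_l$ partition the arcs.
- **Ellipsoidal:** $\eta_i=\hat t_i\xi_i$, with $\|\xi\|_2\le\omega$ for a radius $\omega\le1$.
- **Factor model:** $\eta_i=\sum_{f=1}^F\Psi_{if}\xi_f$, with $\xi\in[-1,1]^F$ and $|\sum_f\xi_f|\le\beta F$.
- **Discrete:** the convex hull of $D$ given scenarios.

Running times refer to a random-access machine with unit-cost real arithmetic and comparisons, and the usual word operations on indices. Square roots are used only for the ellipsoidal set.

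## 3 Complexity of robust feasibility and separation algorithms

### 3.1 General uncertainty sets

Our first result applies to all the sets covered by Theorem 3.1 of [8].

**Theorem 3.1.** *Let $U$ be a compact set written in monotone form, and let $0\le\varepsilon<1$. Algorithm 1 returns values $\tilde\tau_p$ such that*

$$\tau_p\big((1-\varepsilon)U\big)\le\tilde\tau_p\le\tau_p(U),\qquad p=1,\dots,N.\tag{3}$$

*It never solves more than $N(N+1)/2$ subpath problems. If $\varepsilon>0$, it solves $O(N/\varepsilon)$ of them and takes $O(N\log(N+1)/\varepsilon)$ additional time. The implied constants are absolute.*

*Proof.* See Appendix A. □

**Remark.** By (2), the error at node $p$ is at most $\varepsilon h(\kappa_p,p)$. It thus depends only on the deviation after the critical predecessor. Applying the algorithm to $U/(1-\varepsilon)$ gives conservative values, which lie between $\tau_p(U)$ and $\tau_p(U/(1-\varepsilon))$.

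The algorithm groups predecessors with similar values $x_k$. Let

$$\mathbb L=\{k<N:\ x_k>x_j\text{ for all }j<k\}.$$

This set contains $0$, and $x_k$ is strictly increasing on it. For a nonempty $B\subseteq\mathbb L$, let $x_B^-$ and $x_B^+$ be the smallest and largest values of $x_k$ on $B$. The *width* of $B$ is $W(B)=x^+_B-x^-_B$, and its *center* is $c(B)=(x_B^-+x_B^+)/2$.

The *blocks* are the nodes of a binary tree with root $\mathbb L$. A block $B$ of positive width has the children $\{k\in B:x_k\le c(B)\}$ and $\{k\in B:x_k>c(B)\}$. There are fewer than $2N$ blocks, and a child has at most half the width of its parent.

Algorithm 1 scans the route backward, so that a value computed at a later node remains an upper bound at earlier ones. The value is recomputed only when this bound is too weak, as in the lazy evaluation of Minoux [9]. A block is split when it is wide relative to its deviation. The tree is the one-dimensional split tree of Callahan and Kosaraju [10], whose pair decomposition we use to count the recomputations.

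**Algorithm 1:** Lazy evaluation of worst-case start times

```
Input:  a route, a monotone set U, and ε in [0,1).
Output: values τ̃_1, ..., τ̃_N satisfying (3).

δ ← ε/2;  create an empty priority queue
for p ← N to 1, step −1 do                        // stage p
    v ← max{x_0, ..., x_p}
    if p = N then Visit(𝕃, p)
    while the queue contains a key larger than v do
        remove a block B with the largest key
        Visit(B, p)
    τ̃_p ← T_p + v

procedure Visit(B, p)
    if min B ≥ p then return                      // B is discarded
    H ← h(min B, p)                               // a left child reuses its parent's value
    v ← max{v, x⁻_B + H}
    if W(B) ≤ δH then insert B with key x⁺_B + (1−ε)H
    else call Visit(B′, p) for both children B′   // B is split
```

The algorithm also yields an exact test. A route has *margin* $\gamma\in(0,1)$ if it is feasible for $U/(1-\gamma)$ or infeasible for $(1-\gamma)U$.

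**Corollary 3.1.1.** *For a compact set in monotone form, feasibility can be decided exactly by an algorithm that solves $O(N^2)$ subpath problems on every route, and $O(N/\gamma)$ on every route with margin $\gamma$. The algorithm does not need to know $\gamma$. When it rejects a route, it returns a subpath that no feasible route contains.*

*Proof.* See Appendix A. □

The returned subpath defines a no-good cut of the kind used in [8].

We next show that these counts are optimal, even for algorithms with stronger access to $U$. A *linear optimization call* takes any $c\in\mathbb R^N$ and returns an arbitrary maximizer of $c^\top\eta$ over $U$.

**Theorem 3.2.** *For every $N$, there is a route with $N$ arcs that has the following property. Let $0\le\varepsilon\le1/8$, and consider an algorithm that accesses a separable polytope $U\subseteq[0,3]^N$ only through linear optimization calls. Suppose that it accepts when the route is feasible for $U$ and rejects when the route is infeasible for $(1-\varepsilon)U$. Define*

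$$\nu=\frac{N+1}{2}\,\min\Big\{N,\frac1{8\varepsilon}\Big\},$$

*where $1/0=\infty$. If the algorithm is deterministic, it makes at least $\nu$ calls for some $U$. If it is randomized and errs with probability at most $1/3$, it makes at least $\nu/3$ calls in expectation for some $U$.*

*Proof.* See Appendix B. □

Comparing values that satisfy (3) with the closing times solves this decision problem. Hence, for $\varepsilon\le1/8$, the number of calls needed to achieve (3) is $\Theta(\min\{N^2,N/\varepsilon\})$. The proof adapts the hiding-set argument of Kaibel and Weltge [11]. It also shows that Corollary 3.1.1 is optimal up to a constant factor for $\gamma\le1/16$.

### 3.2 Submodular uncertainty sets

By Theorem 3.2, separability does not reduce the worst-case number of calls in an exact test. A different property does. We call $U$ *submodular* if

$$\varphi(S)+\varphi(S')\ge\varphi(S\cup S')+\varphi(S\cap S')\qquad\text{for all arc sets }S,S'.$$

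**Theorem 3.3.** *If $U$ is compact and submodular, then $\kappa_1\le\dots\le\kappa_N$. All critical predecessors and all values $\tau_p(U)$ can be computed exactly with $O(N)$ subpath problems and $O(N)$ additional time.*

*Proof.* See Appendix C. □

The proof recognizes (2) as a row-maximum problem in a totally monotone matrix and applies the algorithm of Aggarwal et al. [12]. This is a standard way to accelerate dynamic programs [13]. For sums of the largest entries of an interval, a similar monotonicity is familiar from the task "Holiday" of the 2014 International Olympiad in Informatics. The next proposition shows that the hypothesis holds for a broad family of sets.

**Proposition 1.** *Let $Q\subset\mathbb R^N_+$ be a polymatroid and let $\hat t\ge0$. Let each $g_i:[0,1]\to\mathbb R_+$ be continuous, convex and strictly increasing, with $g_i(0)=0$. Then*

$$U=\big\{(\hat t_i\xi_i)_i:\ \xi\in[0,1]^N,\ (g_i(|\xi_i|))_i\in Q\big\}$$

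*is submodular. The same holds with $[-1,1]^N$ in place of $[0,1]^N$.*

*Proof.* See Appendix C. □

This is an instance of the submodularity of separable concave maximization over a polymatroid, studied by He et al. [14]. Related examples appear in Patton et al. [15].

Upper bounds on $z(S_l)$ and on the individual coordinates define a polymatroid whenever any two sets $S_l$ are disjoint or nested. The proposition therefore covers the cardinality-constrained, knapsack and ellipsoidal sets, with $g_i(\xi)=\xi$, $\hat t_i\xi$ and $\xi^2$, respectively. (If $\hat t_i=0$, any admissible $g_i$ gives the same set.) It also covers an axis-parallel ellipsoid intersected with a box, and regional knapsacks combined with a global one.

### 3.3 Running times for the standard sets

**Theorem 3.4.** *The following statements hold for the sets of Section 2.2.*

*(a) For the cardinality-constrained set, all $\tau_p(U)$ can be computed in $O(N\log(\Gamma+2))$ time. For integer $2\le\Gamma\le N/2$, every algebraic computation tree that decides feasibility has depth $\Omega(N\log\Gamma)$.*

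*(b) For the knapsack set, all $\tau_p(U)$ can be computed in $O(N)$ time, regardless of the number of knapsacks.*

*(c) For the ellipsoidal set, all $\tau_p(U)$ can be computed in $O(N)$ time.*

*(d) For the factor model in monotone form and $0<\varepsilon<1$, values satisfying (3) can be computed in $O(N(F+\log N)/\varepsilon)$ time. Exact values can be computed in $O(N^2F)$ time. For any fixed $\beta\in[0,1]$ and $\alpha\in(0,1)$, an exact feasibility test running in $N^{2-\alpha}F^{O(1)}$ time would solve the Orthogonal Vectors problem for $N$ vectors in $\{0,1\}^d$ in $N^{2-\alpha}d^{O(1)}$ time.*

*Proof.* See Appendix D. □

The Orthogonal Vectors problem [16] asks whether two of the given vectors have inner product zero. The last statement in (d) is only a reduction, whereas the lower bounds in (a) and in Theorem 3.2 are unconditional in their models.

Table 1 collects the running times. The discrete row is included for completeness. It follows by evaluating (1) once per scenario, which suffices by [2].

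**Table 1:** Order of the time needed to evaluate a route with $N$ arcs. All entries are for exact evaluation unless stated otherwise.

| Uncertainty set | Campos et al. [8] | Bound obtained |
|---|---|---|
| Cardinality-constrained | $N^3\log N$ ($N\Gamma$ in [2]) | $N\log(\Gamma+2)$ |
| Knapsack | $N^3$ | $N$ |
| Ellipsoidal | $N^3$ | $N$ |
| Factor model | $N^3F$ | $N^2F$, or $N(F+\log N)/\varepsilon$ for (3) |
| Discrete | $N^3D$ | $ND$ (known) |

## 4 Conclusion

We determined how many linear optimization calls are needed to evaluate a route under travel-time uncertainty. For general compact sets in monotone form and accuracy $\varepsilon\le1/8$, this number is $\Theta(\min\{N^2,N/\varepsilon\})$. Thus, quadratic effort is needed only for routes very close to the feasibility threshold. For submodular sets, a linear number of calls gives exact values, and the three standard budgeted sets admit linear or nearly linear running times.

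A natural next step is to measure these gains within routing solvers, since constant factors matter on short routes. Another is to update the critical predecessors after a local-search move without scanning the whole route.

## References

[1] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[2] A. Agra, M. Christiansen, R. Figueiredo, L. M. Hvattum, M. Poss, and C. Requejo. The robust vehicle routing problem with time windows. *Computers & Operations Research*, 40(3):856–866, 2013.

[3] P. Munari, A. Moreno, J. De La Vega, D. Alem, J. Gondzio, and R. Morabito. The robust vehicle routing problem with time windows: Compact formulation and branch-price-and-cut method. *Transportation Science*, 53(4):1043–1066, 2019.

[4] A. A. Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015.

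[5] E. Bartolini, D. Goeke, M. Schneider, and M. Ye. The robust traveling salesman problem with time windows under knapsack-constrained travel time uncertainty. *Transportation Science*, 55(2):371–394, 2021.

[6] C. E. Gounaris, W. Wiesemann, and C. A. Floudas. The robust capacitated vehicle routing problem under demand uncertainty. *Operations Research*, 61(3):677–693, 2013.

[7] A. Subramanyam, P. P. Repoussis, and C. E. Gounaris. Robust optimization of a broad class of heterogeneous vehicle routing problems under demand uncertainty. *INFORMS Journal on Computing*, 32(3):661–681, 2020.

[8] R. A. de Campos, L. C. Coelho, and P. Munari. Polynomial time separation algorithms for robust vehicle routing under travel-time uncertainty. Technical Report CIRRELT-2026-15, 2026.

[9] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*, pages 234–243. Springer, 1978.

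[10] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42(1):67–90, 1995.

[11] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[12] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

[13] R. E. Burkard, B. Klinz, and R. Rudolf. Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70(2):95–161, 1996.

[14] S. He, J. Zhang, and S. Zhang. Polymatroid optimization, submodularity, and joint replenishment games. *Operations Research*, 60(1):128–137, 2012.

[15] K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548, 2023.

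[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[17] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[18] A. G. Jørgensen and K. G. Larsen. Range selection and median: Tight cell probe lower bounds and adaptive data structures. In *Proceedings of SODA*, pages 805–813, 2011.

[19] R. Grossi, A. Gupta, and J. S. Vitter. High-order entropy-compressed text indexes. In *Proceedings of SODA*, pages 841–850, 2003.

[20] M. A. Bender and M. Farach-Colton. The LCA problem revisited. In *Proceedings of LATIN*, pages 88–94, 2000.

[21] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proceedings of STOC*, pages 80–86, 1983.

[22] H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences*, 30(2):209–221, 1985.

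## Appendix A Proof of Theorem 3.1 and Corollary 3.1.1

We use the one-dimensional case of the well-separated pair decomposition. It enters only the analysis and is never computed.

**Lemma A.1** (Callahan and Kosaraju [10]). *Let $Z\subset\mathbb R$ be finite and let $\sigma\ge1$. There is a family of $O(\sigma|Z|)$ pairs $(J,J')$ of disjoint closed intervals with two properties. In each pair, both intervals have length at most $\operatorname{dist}(J,J')/\sigma$. For all $z<z'$ in $Z$, some pair satisfies $z\in J$ and $z'\in J'$.*

*Proof of Theorem 3.1.*

**Correctness.** When a block $B$ is inserted with value $H$, we have $W(B)\le\delta H$ and $\varepsilon=2\delta$. Therefore

$$\operatorname{key}(B)\le x^-_B+(1-\delta)H\le v.\tag{4}$$

Since $v$ does not decrease within a stage, a block is never removed in the stage in which it was inserted. Hence each stage ends, and the keys removed during a stage are nonincreasing.

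In stage $p$, every value taken by $v$ is either $x_k$ or $x_k+h(k,p)$ for some $k\le p$. As $h\ge0$, expression (2) gives $\tilde\tau_p\le\tau_p(U)$.

For the other inequality, we show that at the end of stage $p$,

$$x_k+(1-\varepsilon)h(k,p)\le v\qquad\text{for all }k\le p.$$

For $k=p$, this follows from the initial value of $v$. If $k<p$ and $k\notin\mathbb L$, there is $j\in\mathbb L$ with $j<k$ and $x_j\ge x_k$. Since $h(j,p)\ge h(k,p)$, it suffices to treat $k\in\mathbb L$ with $k<p$.

No block containing such an index has been discarded, so $k$ belongs to a block $B$ in the queue. The value of $B$ is $H=h(\min B,q)$ for some $q\ge p$, and $H\ge h(k,p)$ by monotonicity. Thus $x_k+(1-\varepsilon)h(k,p)\le\operatorname{key}(B)\le v$, which proves (3).

Within one stage, the same first index recurs only when a split block calls its left child, and the value is then reused. Hence no subpath problem is solved twice, which gives the bound $N(N+1)/2$.

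**Regular removals.** Suppose now that $\varepsilon>0$. The number of calls to Visit is at most the number of blocks plus the number of removals from the queue.

Call a removal *regular* if it is not the last removal of its stage and the removed block is immediately reinserted. A block that is not reinserted never returns. Therefore fewer than $3N$ removals are not regular.

For each stage $p$ with a removal, let $z_p$ be the key of the last block removed. Consider a regular removal of $B$ in stage $p$. Let $H'$ and $H$ be the values of $B$ before and after the removal, and define its *distance* as $d=z_p-x_B^-$.

When the last removal of the stage occurs, $z_p>v\ge x_B^-+H$. Moreover, $z_p$ is at most the old key of $B$. Together with (4), this gives

$$0\le H<d\le(1-\delta)H'.\tag{5}$$

We draw three consequences.

(i) $W(B)<\delta d$. Indeed, $B$ is reinserted, so $W(B)\le\delta H$.

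(ii) Every block that strictly contains $B$ has width larger than $\delta d$. It is enough to consider the parent $A$. It was split with a value $H_A$ satisfying $W(A)>\delta H_A$. By monotonicity and (5), $H_A\ge H'\ge d$.

(iii) If $B$ has a later regular removal with distance $d^*$, then $d^*<(1-\delta)d$. Indeed, the old value in that removal is at most $H$ by monotonicity, so (5) gives $d^*\le(1-\delta)H$.

**Counting the regular removals.** Let $Z$ consist of the values $x_k$, $k\in\mathbb L$, and the values $z_p$. Then $|Z|\le2N$, and Lemma A.1 with $\sigma=4/\delta$ gives $O(N/\varepsilon)$ pairs. Assign each regular removal to a pair with $x^-_B\in J$ and $z_p\in J'$. We claim that a pair receives at most four removals.

Fix a pair and let $\rho=\operatorname{dist}(J,J')>0$. The interval $J$ has length at most $\delta\rho/4$, and every assigned removal satisfies

$$\rho\le d\le(1+\delta/2)\rho.$$

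Since $(1-\delta)(1+\delta/2)<1$, property (iii) shows that the assigned removals involve distinct blocks.

First, no three of these blocks have the same first index. Such blocks would be nested, say $B_1\subsetneq B_2\subsetneq B_3$. Applying (ii) to $B_1$ and (i) to $B_3$ would give the contradiction

$$\delta\rho<W(B_2)\le W(B_3)/2<\delta(1+\delta/2)\rho/2<\delta\rho.$$

Second, these blocks have at most two different first indices. Suppose that $k_1<k_2<k_3$ all occur, so that $x_{k_1},x_{k_2},x_{k_3}\in J$. For $j=1,2$, let $A_j$ be the smallest block containing $k_j$ and $k_{j+1}$. It strictly contains an assigned block with first index $k_{j+1}$, so $W(A_j)>\delta\rho$ by (ii). Its children separate the two indices, so $x_{k_j}\le c(A_j)<x_{k_{j+1}}$. Thus $A_1\ne A_2$, and both centers lie in $J$.

Name these two blocks $A$ and $A'$ so that $A'$ does not contain $A$. Then $A'$ is either disjoint from $A$ or contained in a child of $A$. In both cases, the interval $[x^-_{A'},x^+_{A'}]$ lies on one side of $c(A)$. Hence

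$$|c(A)-c(A')|\ge W(A')/2>\delta\rho/2,$$

which exceeds the length of $J$. This contradiction proves the claim.

There are therefore $O(N/\varepsilon)$ calls to Visit. Each solves at most one subpath problem and takes $O(\log(N+1))$ further time, using a heap for the queue and binary search to split a block. The initial values of $v$ are prefix maxima, computed once in $O(N)$ time. □

*Proof of Corollary 3.1.1.* For $\varepsilon=1/2,1/4,\dots$, as long as $\varepsilon\ge1/N$, perform two runs of Algorithm 1. Run it on $U$, and reject if some output exceeds its closing time. Then run it on $U/(1-\varepsilon)$, and accept if no output exceeds its closing time. Both decisions are correct by (3). If no decision is reached, finish with an exact run with $\varepsilon=0$.

Suppose that the route has margin $\gamma$ and that $\varepsilon\le\gamma$. If the route is infeasible for $(1-\gamma)U$, the first run rejects. If it is feasible for $U/(1-\gamma)$, the second run accepts. The costs of the runs form a geometric series, so the total is $O(\min\{N^2,N/\gamma\})$.

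On rejection, the index that determined $v$ gives $k<p$ with $x_k+h(k,p)>y_p$. Under some realization, the vehicle is then late at $r_p$ even if service at $r_k$ starts at its opening time. Hence no feasible route contains $(r_k,\dots,r_p)$. □

## Appendix B Proof of Theorem 3.2

*Proof.* Take $\bar t_i=3$, zero service times, and the windows $[4p,4p+3/2]$. Then $x_p=p$ and $y_p=p+3/2$. By (2), the route is feasible for a set $U\subseteq\mathbb R^N_+$ if and only if $U$ is contained in

$$P=\{\eta\ge0:\ \eta(K)\le|K|+3/2\text{ for every subpath }K\}.$$

For a subpath $I$, let $z^I=\mathbf 1_I+e_{\min I}+e_{\max I}$, where $\mathbf 1_I$ is the incidence vector of $I$ and $e_i$ is a unit vector. We claim that

$$\tfrac12(z^I+z^{I'})\in P\qquad\text{whenever }I\ne I'.\tag{6}$$

For a subpath $K$, the sum $z^I(K)+z^{I'}(K)$ equals $|I\cap K|+|I'\cap K|$ plus the number of the four end arcs, counted with multiplicity, that lie in $K$. If all four lie in $K$, then $I$ and $I'$ are distinct subsets of $K$, and the sum is at most $(2|K|-1)+4$. Otherwise, it is at most $2|K|+3$ as well. This proves (6).

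Let $P^I$ consist of the nonnegative vectors dominated by some point of $\operatorname{conv}(P\cup\{z^I\})$. Both $P$ and $P^I$ are down-closed polytopes in $[0,3]^N$. They are described by nonnegativity and inequalities with nonnegative coefficients, so they are separable.

Let $\mathcal I$ be the family of subpaths $I$ with $\varepsilon(|I|+2)<1/2$. For $I\in\mathcal I$,

$$(1-\varepsilon)z^I(I)=(1-\varepsilon)(|I|+2)>|I|+3/2.$$

The algorithm must therefore accept $P$ and reject $P^I$.

If $\varepsilon>0$, the number of positive integers $j$ with $\varepsilon(j+2)<1/2$ is $\lceil1/(2\varepsilon)\rceil-3\ge1/(8\varepsilon)$. For an integer $L\le N$, at least $L(N+1)/2$ subpaths have at most $L$ arcs. Hence $|\mathcal I|\ge\nu$. This also holds for $\varepsilon=0$, where $\mathcal I$ contains all subpaths.

For an objective $c$ with positive part $c^+$, down-closedness gives

$$\mu(c):=\max_{\eta\in P}c^\top\eta=\max_{\eta\in P}(c^+)^\top\eta,\qquad \max_{\eta\in P^I}c^\top\eta=\max\{\mu(c),(c^+)^\top z^I\}.$$

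Say that $c$ *exposes* $I$ if $(c^+)^\top z^I>\mu(c)$. By (6), each objective exposes at most one subpath.

Fix an oracle for $P$. If $c$ does not expose $I$, the answer of this oracle is also a maximizer over $P^I$, and we let the oracle for $P^I$ return it. With the same random choices, the executions on $P$ and $P^I$ then coincide until $I$ is exposed.

Consequently, when run on $P$, a deterministic algorithm must expose every $I\in\mathcal I$. A randomized algorithm must expose each of them with probability at least $2/3-1/3$. Summing over $\mathcal I$ proves both bounds. □

**Remark.** Let $0<\gamma\le1/16$ and take $\varepsilon=2\gamma$. Since $(1-\gamma)^2\ge1-\varepsilon$, the route has margin $\gamma$ for $(1-\gamma)P$ and for every $(1-\gamma)P^I$ with $I\in\mathcal I$. The same argument thus gives a lower bound of $\Omega(\min\{N^2,N/\gamma\})$ calls for routes with margin $\gamma$.

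## Appendix C Proof of Theorem 3.3 and Proposition 1

*Proof of Theorem 3.3.* For $1\le p\le N$ and $0\le k\le N$, let $M(p,k)=x_k+h(k,p)$ if $k\le p$, and $M(p,k)=-\infty$ otherwise. We show that $M$ is totally monotone, that is,

$$M(p,k)<M(p,k')\ \Longrightarrow\ M(p',k)<M(p',k')\qquad\text{for }p<p',\ k<k'.\tag{7}$$

The left inequality forces $k'\le p$, so all four entries are finite. The sets $(k,p]$ and $(k',p']$ have union $(k,p']$ and intersection $(k',p]$. Submodularity gives

$$h(k,p)+h(k',p')\ge h(k,p')+h(k',p).$$

Equivalently, $M(p',k')-M(p',k)\ge M(p,k')-M(p,k)$, which proves (7).

The index $\kappa_p$ is the leftmost maximum of row $p$, so (7) implies that it is nondecreasing in $p$. Aggarwal et al. [12] find all leftmost row maxima of a matrix satisfying (7), using a number of entry evaluations and other operations that is linear in the number of rows and columns. Each entry costs at most one subpath problem, and (2) gives the start times. □

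*Proof of Proposition 1.* Negative values of $\xi_i$ do not increase $\eta(S)$, so both versions have the same function $\varphi$. The function $\psi_i=\hat t_i\,g_i^{-1}$ is continuous, concave and nondecreasing on $[0,g_i(1)]$, and $\psi_i(0)=0$. We have

$$\varphi(S)=\max\Big\{\sum_{i\in S}\psi_i(z_i):\ z\in Q,\ z_i\le g_i(1)\text{ for all }i\Big\}.$$

Piecewise linear interpolants converge uniformly to $\psi_i$, and limits preserve submodularity. We may therefore assume that every $\psi_i$ is piecewise linear.

Let $\lambda_1>\dots>\lambda_q$ be the positive slopes that occur, and put $\lambda_{q+1}=0$. If there are none, then $\varphi=0$. Otherwise, let $u^j_i$ be the length of the initial interval on which $\psi_i$ has slope at least $\lambda_j$. Then $u^1\le\dots\le u^q$ and

$$\psi_i(z_i)=\sum_{j=1}^q(\lambda_j-\lambda_{j+1})\min\{z_i,u^j_i\}.\tag{8}$$

We use standard facts about polymatroids [17]. The set $Q_j=\{z\in Q:z\le u^j\}$ is a polymatroid. Its rank function $\rho_j(S)=\max_{z\in Q_j}z(S)$ is submodular. Among the vectors of $Q_j$ supported on $S$, every maximal one has sum $\rho_j(S)$.

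Since $\min\{z,u^j\}\in Q_j$ for every $z\in Q$, expression (8) gives

$$\varphi(S)\le\sum_{j=1}^q(\lambda_j-\lambda_{j+1})\rho_j(S).$$

Conversely, choose successively $z^1\le\dots\le z^q$, with $z^j$ maximal among the vectors of $Q_j$ supported on $S$. Then $\min\{z^q,u^j\}\ge z^j$ for all $j$, so $z^q$ attains this bound. Thus $\varphi$ is a nonnegative combination of submodular functions. □

## Appendix D Proof of Theorem 3.4

### D.1 Cardinality-constrained uncertainty set

We may assume that $0<\Gamma\le N$. Let $G=\lceil\Gamma\rceil$. The value $h(k,p)$ is the sum of the $\lfloor\Gamma\rfloor$ largest deviations $\hat t_i$ on $(k,p]$, plus $\Gamma-\lfloor\Gamma\rfloor$ times the next one, where missing terms are zero [8, Theorem C.1].

By Theorem 3.3 and Proposition 1, the upper bound in (a) follows from the next lemma. Its construction adapts the shallow cuttings that Jørgensen and Larsen [18] use for range selection. We build them without sorting all the arcs.

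**Lemma D.1.** *After $O(N\log(G+1))$ preprocessing time, any value $h(k,p)$ can be computed in $O(\log(G+1))$ time.*

*Proof.* Break ties by position, so that the deviations can be treated as distinct.

**Short lists.** For a list $\Lambda$ of at most $4G$ arcs, build a wavelet tree [19] as follows. Divide $\Lambda$ recursively into its larger and smaller halves by deviation. Each node keeps its arcs in route order. For each prefix of this order, it stores the number and total deviation of the arcs in its larger half. This takes $O(G\log(G+1))$ time.

To sum the $j$ largest deviations in $\Lambda\cap I$ for a subpath $I$, locate $I$ at the root by binary search and descend. If the larger half contains at least $j$ arcs of $I$, enter it. Otherwise, add their total, subtract their number from $j$, and enter the smaller half. The prefix counts locate $I$ in either child in constant time, so a query takes $O(\log(G+1))$ time.

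It remains to construct $O(N/G)$ such lists so that, for every $I$, a list containing the $G$ largest arcs of $I$ (or all of them, if there are fewer) can be found in constant time. If $N<2G$, one list suffices, so assume that $N\ge2G$.

**Segments.** For a subpath $V$, let $K(V)$ consist of its $2G$ largest arcs, or of all its arcs if it has fewer. Range-maximum queries take constant time after linear preprocessing [20]. We can therefore find $K(V)$ in $O(G\log(G+1))$ time. To do so, keep subintervals in a heap ordered by their maxima, and repeatedly extract the largest arc and split its subinterval there.

Build a binary tree of *segments*, starting from the whole route. If a segment $V$ has at least $2G$ arcs, cut it into two segments that each contain $G$ arcs of $K(V)$. Give both $V$ and this cut the *priority* $\pi(V)=\min_{i\in K(V)}\hat t_i$. Leaves have priority $-\infty$.

Each leaf has between $G$ and $2G-1$ arcs. Hence there are $O(N/G)$ segments, and the construction takes $O(N\log(G+1))$ time. A child of $V$ has only $G$ arcs with deviation at least $\pi(V)$, so priorities strictly decrease down the tree. Disjoint segments share no arc, so all cuts have different priorities. Finally,

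$$\pi(V)\le\theta\ \Longrightarrow\ K(V)\text{ contains every arc of }V\text{ with deviation at least }\theta.\tag{9}$$

**The lists.** For each cut $u$, create one list from the two leaves adjacent to $u$. In addition, consider each nonleaf segment $V$ with an end at $u$. Let $V'$ be the largest segment that has an end at $u$, lies on the other side of $u$, and satisfies $\pi(V')<\pi(V)$. Create the list $\Lambda(V,u)=K(V)\cup K(V')$.

The segments with an end at $u$ form two chains with decreasing priorities, and merging these chains finds all the segments $V'$. Each segment belongs to at most two chains. Thus there are $O(N/G)$ lists, each with at most $4G$ arcs, and they are formed in $O(N)$ time.

**Queries.** If at most one cut lies in the interior of $I$, then $I$ is contained in two adjacent leaves, and we use their list.

Otherwise, let $u$ and $u'$ be the interior cuts of highest and second-highest priority. They are found with three range-maximum queries on the array of cut priorities. Let $V$ be the segment divided by $u'$, and let $\theta=\pi(V)$. By symmetry, assume that $u$ is to the left of $u'$.

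All cuts inside $V$ have priority at most $\theta$. Each end of $V$ is an end of the route or a cut of priority above $\theta$. Since $u$ is the only interior cut of $I$ with priority above $\theta$, the segment $V$ starts at $u$ and extends at least to the right end of $I$.

Let $V'$ be the segment used in $\Lambda(V,u)$. Its parent has priority above $\theta$, either because it is the segment divided by $u$ or by the maximality of $V'$. Hence the left end of $V'$ is an end of the route or a cut of priority above $\theta$. It follows that $I\subseteq V'\cup V$.

Moreover, $I$ contains the left child of $V$, which has $G$ arcs with deviation at least $\theta$. The $G$ largest arcs of $I$ thus have deviation at least $\theta$. By (9), they belong to $\Lambda(V,u)$. □

*Proof of the lower bound in (a).* Ben-Or [21] proved that an algebraic computation tree deciding a subset of $\mathbb R^m$ with $C$ connected components has depth at least $c_1\log C-c_2m$, for absolute constants $c_1,c_2>0$.

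Let $q=\lfloor N/(2\Gamma)\rfloor$, and divide the first $2\Gamma q$ arcs into consecutive groups $j=0,\dots,q-1$ of $2\Gamma$ arcs. In group $j$, the first $\Gamma$ maximum deviations form a variable vector $z^j\in[1,\Gamma]^\Gamma$, and the other $\Gamma$ are equal to $\Gamma$. Any remaining arcs have deviation zero. Choose the opening times so that $x_k=\Gamma^2\lfloor k/(2\Gamma)\rfloor$.

Let $\operatorname{top}_i(z)$ denote the sum of the $i$ largest entries of $z$. Consider the node $p=2\Gamma(j+1)-i$, with $1\le i\le\Gamma$. Since $h\le\Gamma^2$, the maximum in (2) is attained at $k=2\Gamma j$. Therefore

$$\tau_p(U)-T_p=j\Gamma^2+(\Gamma-i)\Gamma+\operatorname{top}_i(z^j).$$

Let $a=(\Gamma,\Gamma-1,\dots,1)$. At these nodes, set $y_p=j\Gamma^2+(\Gamma-i)\Gamma+\operatorname{top}_i(a)$. At all other nodes, set $y_p=x_p+\Gamma^2$, which is never exceeded. The route is then feasible if and only if $\operatorname{top}_i(z^j)\le\operatorname{top}_i(a)$ for all $i$ and $j$.

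Suppose that a vector $z\in[1,\Gamma]^\Gamma$, sorted in nonincreasing order, satisfies these inequalities. Put $b_i=a_i+z_i$ and $b_{\Gamma+1}=0$. Summation by parts gives

$$\|a\|_2^2-\|z\|_2^2=\sum_{i=1}^\Gamma\big(\operatorname{top}_i(a)-\operatorname{top}_i(z)\big)(b_i-b_{i+1}).$$

All differences $b_i-b_{i+1}$ are positive. Hence $\|z\|_2=\|a\|_2$ holds if and only if $z=a$.

Now extend a tree that decides feasibility by $O(N)$ operations, which test $z^j\in[1,\Gamma]^\Gamma$ and $\|z^j\|_2^2=\|a\|_2^2$ for all $j$. The new tree accepts exactly when every $z^j$ is a permutation of $a$. This set consists of $(\Gamma!)^q$ isolated points, so the original tree has depth at least $c_1q\log\Gamma!-O(N)$.

Since $q\Gamma\ge N/4$, this is $\Omega(N\log\Gamma)$ once $\Gamma$ exceeds an absolute constant. For smaller $\Gamma$, note that the input with all variables equal to $1$ is feasible, and raising any one variable to $\Gamma+1$ makes it infeasible. Every variable must therefore be read, which requires depth $\Omega(N)$. □

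### D.2 Knapsack uncertainty set

*Proof of (b).* For each $p$, let $\eta^p$ be the realization that spends each budget greedily on the arcs $p,p-1,\dots,1$, in this order. For all $k\le p$ and all $l$,

$$\eta^p((k,p]\cap S_l)=\min\{\Delta_l,\ \hat t((k,p]\cap S_l)\}.$$

No realization exceeds this value. Hence $h(k,p)=\eta^p((k,p])$ for all $k$ simultaneously.

To pass from $\eta^{p-1}$ to $\eta^p$, assign the deviation $\hat t_p$ to arc $p$. Then remove any excess over the budget of its knapsack, starting from the earliest arcs of that knapsack with positive deviation. We keep these arcs in one queue per knapsack. Every reduction in a step, except possibly the last, removes an arc from its queue. There are thus at most $2N$ reductions in total.

We maintain the values $v_k=x_k+\eta^p((k,p])$, whose maximum is $\tau_p(U)-T_p$. Starting from $v_0=x_0$, step $p$ performs the following operations:

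1. Add $\hat t_p$ to all of $v_0,\dots,v_{p-1}$.
2. For each reduction of an arc $i$, subtract its amount from $v_0,\dots,v_{i-1}$.
3. Append $v_p=x_p$.

No operation increases $v_k-v_{k'}$ for $k<k'$. Once $v_k\le v_{k'}$, the index $k$ can therefore be deleted permanently. We keep the surviving indices in a doubly linked list with strictly decreasing values. We store only the first value, the last value, and the differences between consecutive values. The first value is the required maximum.

Operation 1 changes the two end values. Operation 2 has no effect if no surviving index is smaller than $i$. Otherwise, let $k$ be the last such index. The operation changes the first value and the difference following $k$, or the last value if $k$ ends the list. Operation 3 creates one difference and resets the last value.

While the changed or new difference is nonpositive, delete its left index and add the difference to the preceding one. If there is no preceding difference, update the first value instead and stop. Each index is deleted once, so all these updates take $O(N)$ time.

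It remains to find the last surviving index before $i$. This is a disjoint-set problem on a path, in which deleting an index joins it to its left neighbor. When the unions follow the edges of a tree known in advance, the algorithm of Gabow and Tarjan [22] processes $O(N)$ operations on $O(N)$ elements in $O(N)$ time. □

### D.3 Ellipsoidal uncertainty set

*Proof of (c).* By the Cauchy–Schwarz inequality, $h(k,p)=\omega\big(\sum_{i=k+1}^p\hat t_i^{\,2}\big)^{1/2}$ [8, Theorem C.3]. With prefix sums, each value takes constant time. The result follows from Theorem 3.3 and Proposition 1. □

### D.4 Factor model uncertainty set

*Proof of (d).* After computing prefix sums of the loadings in $O(NF)$ time, the totals $A_f=\sum_{i=k+1}^p\Psi_{if}$ of a subpath are available in $O(F)$ time. By [8, Theorem C.4], which follows [6],

$$h(k,p)=\min_\lambda\Big\{\sum_{f=1}^F|A_f-\lambda|+\beta F|\lambda|\Big\},$$

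where $\lambda$ ranges over zero and two order statistics of the $A_f$ whose ranks depend only on $\beta$ and $F$. Linear-time selection evaluates this expression in $O(F)$ time. The shift to monotone form only subtracts $\ell((k,p])$, which is also obtained from prefix sums. The two upper bounds now follow from Theorem 3.1 and from (2).

For the reduction, let $v_0,\dots,v_N\in\{0,1\}^d$, and write $|v|$ for the number of ones in $v$. We may assume that no vector is zero. The version of the problem with two lists reduces to this one by appending $(1,0)$ to the vectors of one list and $(0,1)$ to those of the other.

Take $F=2d$, and give arc $i$ the nominal time $d$ and the loading vector $\frac12(v_i-v_{i-1},\,v_{i-1}-v_i)$. The total loading of $(k,p]$ is $\frac12(v_p-v_k,\,v_k-v_p)$. Its sign vector has sum zero, so it is an admissible $\xi$ for every $\beta$. Consequently,

$$h(k,p)=\|v_p-v_k\|_1=|v_k|+|v_p|-2v_k^\top v_p.$$

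Choose the windows so that $x_p=|v_0|-|v_p|$ and $y_p=|v_0|+|v_p|-1$. They are nonempty because $|v_p|\ge1$. The inequality $x_k+h(k,p)\le y_p$ is then equivalent to $v_k^\top v_p\ge1/2$. By (2), the route is feasible if and only if no two vectors are orthogonal. The instance is built in $O(Nd)$ time, which completes the proof. □
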